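# Recovery of 3D X-Ray Tomographic Data with an Unknown Response: The Obstruction of Nested Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** A polychromatic scan of a single-material object measures $\phi(Pf)$, where $Pf$ is the 3D X-ray transform of the density and $\phi$ is a nonlinear response. This paper determines when $f$ can be recovered from the data on all lines without knowing $\phi$. For increasing real-analytic responses, normalized to fix the unit of density, a piecewise $C^2$ object is determined unless it is an explicit superposition of layers carried by nested balls, which need not be concentric. Every nonzero object of this form shares its data with other integrable objects. The analogous classification in the plane is false. For data corrupted by white Gaussian noise of level $\varepsilon$ and a uniformly analytic class of responses, we construct an estimator with mean square error $O(\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/6})$ at every nonzero object of a bounded piecewise $C^2$ class that has no spherical layer. The constant depends on the object. The exponent $2/3$ is the one that Guo and Labate proved optimal for the linear model.

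**Keywords** beam hardening · computed tomography · inverse problems · John's equation · minimax estimation · X-ray transform

**Mathematics Subject Classification** 44A12 · 35R30 · 62G20

## 1 Introduction

X-ray tomography aims to recover a density $f$ on $\mathbb R^3$ from its *X-ray transform*

$$Pf(\Theta,x)=\int_{\mathbb R}f(x+t\Theta)\,dt,\qquad (\Theta,x)\in\mathcal T=\{\Theta\in S^2,\ x\in\Theta^\perp\}.$$

A scanner records the transmitted fraction $I/I_0$ of the intensity, and $-\ln(I/I_0)$ equals $Pf$ only for a monochromatic beam. For a polychromatic beam crossing a single material of variable density, one has instead

$$-\ln\frac{I}{I_0}=\phi(Pf),\qquad \phi(t)=-\ln\int e^{-\alpha t}\,dw(\alpha). \tag{1}$$

Here $w$ is a probability measure on an interval $[\alpha_-,\alpha_+]\subset(0,\infty)$, which depends on the source, the detector and the material. The nonlinearity of the *response* $\phi$ is known as beam hardening. We have $\phi(0)=0$, and we fix the unit of density by requiring $\phi'(0)=1$.

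Guo and Labate [10] showed that a piecewise smooth $f$ can be recovered from $Pf+\varepsilon W$, with $W$ white noise, at the essentially optimal mean square error (MSE) rate $O(\log(\varepsilon^{-1})\varepsilon^{2/3})$. Their estimator reads only the component of the data in the closure of the range of $P$. Since lines in space depend on four parameters, this range is a thin subspace. In the linear model the remaining component is pure noise, but in model (1) it carries information about $\phi$. We ask whether this information suffices: *for which objects do the data determine $f$ when the response is unknown, and does the rate $\varepsilon^{2/3}$ survive?*

Radial objects are an evident obstruction, since a function of radial data is again radial. They are not the only one. We prove that, for analytic responses and piecewise $C^2$ objects, the exceptions are exactly the functions

$$f(x)=-\frac1\pi\int_0^\infty\big(r^2-|x-c(r)|^2\big)_+^{-1/2}\,dH(r),\qquad |c(r)-c(r')|\le|r-r'|,$$

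described in Definition 1. If the object has no spherical layer at all (Definition 2), uniqueness holds among all normalized $C^2$ diffeomorphisms $\phi$. For each such nonzero object in a bounded class, and uniformly over an infinite-dimensional analytic class containing the responses (1), a single estimator attains the rate $\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/6}$.

All results use the full family of lines. Unlike the shearlet algorithm of [10], our estimator searches over a finite net and is not computationally practical.

### 1.1 Background and Motivation

Correcting beam hardening by forcing the data into the range of the transform is an established practice. It has been done with the Helgason–Ludwig conditions [19], the reprojection distance [15] and cone-beam consistency conditions [1]. These methods fit a polynomial correction, and they presuppose that a wrong correction leaves the data inconsistent. Theorem 2 says exactly when this is true for complete 3D data. We know of no earlier classification of the exceptions, or of an earlier MSE rate with an unknown response.

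Much of the mathematical literature concerns the singularities created by beam hardening [21,25]. The closest identification result is due to Wang [24], who recovers the nonlinearity from the streak artifacts of strictly convex bodies. Our argument requires no streaks, and it applies also to objects without edges. Radial nonuniqueness appears in the related identification problem for the attenuated transform [22].

The closest geometric result is due to Ilmavirta and Paternain [13]. They show that a strictly convex Euclidean domain carrying a function of constant nonzero X-ray transform is a ball. That function on the ball is the building block of our exceptions. In our problem no convex domain is given, and the spheres must be extracted from the level sets of nonsmooth data.

Our starting point is John's equation [14]. The observation that $u$ and a nonlinear function of $u$ can solve the same wave equation only if $u$ solves the eikonal equation is classical. It underlies the functionally invariant solutions of Smirnov and Sobolev; see also [8]. Our treatment of planar level sets follows Alberti, Bianchini and Crippa [2]. The estimator uses the Le Cam–Birgé method of tests between convex sets [3], and the lower bound uses the hypercubes of [5,10].

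### 1.2 Paper Organization

Section 2 presents John's equation and a chain rule for piecewise smooth objects. Section 3 contains the classification, the uniqueness theorem and the planar counterexample. Section 4 treats noisy data. The chain rule is proved in the Appendix.

## 2 John's Equation for Piecewise Smooth Functions

Let $\mathcal E^2$ be the class of functions $f=f_0+f_1\chi_B$, where $f_0,f_1\in C_c^2(\mathbb R^3)$ and $B$ is a bounded open set whose boundary $\Sigma$ is a compact embedded $C^2$ surface. We write $\mathcal H^k$ for Hausdorff measure and refer to [7] for the coarea formula and Sard's theorem.

We identify the non-horizontal line $\{(a+zp,z):z\in\mathbb R\}$ with $(a,p)\in\mathbb R^2\times\mathbb R^2$, and call $p$ its *slope*. Put $\omega=(1+|p|^2)^{1/2}$ and $\alpha\wedge\beta=\alpha_1\beta_2-\alpha_2\beta_1$. Then $Pf=\omega\int f(a+zp,z)\,dz$. Define

$$\Box v=\omega\,\nabla_a\wedge\nabla_p(v/\omega)=\omega^{-2}\,\nabla_a\wedge\big(\omega^2\nabla_pv+(a\cdot p)\nabla_av\big). \tag{2}$$

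We call $v\in L^1_{\rm loc}(\mathbb R^4)$ *consistent* if $\Box v=0$ in the sense of distributions. For every compactly supported $g\in L^1$, the function $Pg$ is consistent, as one sees by differentiating under the integral and approximating. For $v$ and $F$ of class $C^2$,

$$\Box F(v)=F'(v)\,\Box v+F''(v)\,Q(v),\qquad Q(v)=\nabla_av\wedge\nabla_pv. \tag{3}$$

Let $f\in\mathcal E^2$ and $u=Pf$. Let $\Gamma\subset\mathbb R^4$ be the closed set of lines tangent to $\Sigma$ at some point, and let $\Omega$ be its complement. By the implicit function theorem, $u\in C^2(\Omega)$. Near $\Gamma$ the gradient of $u$ is in general not square integrable. Nevertheless, (3) persists.

**Theorem 1** *Let $f\in\mathcal E^2$ and $u=Pf$.*

1. *The set $\Gamma$ has locally finite $\mathcal H^3$ measure, and $u\in W^{1,1}_{\rm loc}(\mathbb R^4)$.*
2. *There is a Borel set $G\subset\mathbb R^2$ of full measure such that, for $p\in G$, the slice of $\Gamma$ at $p$ has zero area, $u(\cdot,p)\in W^{1,1}(\mathbb R^2)$, and $u$ is jointly continuous at every point $(a,p)$.*
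3. *We have $Q(u)\in L^1_{\rm loc}(\mathbb R^4)$. For all $F\in C^2(\mathbb R)$, $\Box F(u)=F''(u)Q(u)$ as distributions on $\mathbb R^4$.*

The proof is given in the Appendix.

## 3 3D X-Ray Transform Inversion with an Unknown Response

### 3.1 Spherically layered functions

The function $k_{c,r}(x)=\pi^{-1}(r^2-|x-c|^2)_+^{-1/2}$ has integral $1$ over each line meeting the open ball of center $c$ and radius $r$, and integral $0$ over all other lines.

**Definition 1** A function $f\in L^1(\mathbb R^3)$ is *spherically layered* if

$$f=-\int_0^\infty k_{c(r),r}\,dH(r), \tag{4}$$

where $c:[0,\infty)\to\mathbb R^3$ is 1-Lipschitz, and $H$ is a bounded continuous function on $(0,\infty)$ that vanishes for large $r$ and satisfies $\int r^2|dH|<\infty$.

The Lipschitz condition says that the balls are nested. Hence, for almost every line $\ell$,

$$Pf(\ell)=H(\rho(\ell)),\qquad \rho(\ell)=\inf\{r:\operatorname{dist}(c(r),\ell)<r\}, \tag{5}$$

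with $H(\infty)=0$.

For example, let $c(r)=(r/2,0,0)$. Let $H$ be smooth, constant on $(0,1]$, strictly decreasing on $[1,2]$ and zero beyond. Then $Pf$ is smooth, so $f$ is smooth by the Fourier slice theorem. This $f$ is nonnegative and compactly supported, and it is not radial about any point.

For a sphere $S$, let $T_S$ be the three-dimensional manifold of its tangent lines.

**Definition 2** A number $t\ne0$ is a *spherical level* of $f\in\mathcal E^2$ if $Pf=t$ almost everywhere on $T_S$ for some sphere $S$. We say that $f$ *has no spherical layer* if its spherical levels form a null set.

A homogeneous ellipsoid other than a ball has no spherical level. Indeed, the level curves of each projection are homothetic to its outline, which is not a circle for almost every direction.

Put $\Lambda_f=[\operatorname{ess\,inf}Pf,\operatorname{ess\,sup}Pf]$, an interval containing $0$. Our first main result is the following.

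**Theorem 2** *Let $f\in\mathcal E^2$ and $F\in C^2(\mathbb R)$, and suppose that $F(Pf)$ is consistent.*

1. *Almost every $t\in\Lambda_f$ with $F''(t)\neq0$ is a spherical level of $f$.*
2. *If $F$ is affine on no interval, then $f$ is spherically layered.*

*Conversely, if $f$ is spherically layered, $F\in C^1(\mathbb R)$ and $F(0)=0$, then $F(Pf)=Pg$ for a spherically layered $g$.*

**Corollary 1** *Let $\phi,\tilde\phi$ be $C^2$ diffeomorphisms of $\mathbb R$ with value $0$ and derivative $1$ at the origin. Let $f\in\mathcal E^2$, let $g\in L^1$ have compact support, and suppose that $\phi(Pf)=\tilde\phi(Pg)$ almost everywhere.*

1. *If $f$ has no spherical layer, then $g=f$ and $\tilde\phi=\phi$ on $\Lambda_f$.*
2. *If $\phi,\tilde\phi$ are real-analytic and $f$ is not spherically layered, then $g=f$ and $\tilde\phi=\phi$.*

*If $f\ne0$ is spherically layered, then for any two distinct analytic responses of this kind there is a spherically layered $g\ne f$ with $\phi(Pf)=\tilde\phi(Pg)$.*

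**Proof.** Apply Theorem 2 to $F=\tilde\phi^{-1}\circ\phi$. Then use $F(0)=0$, $F'(0)=1$ and the injectivity of $P$. An analytic $F$ is either affine or affine on no interval. □

### 3.2 The geometry of the level sets

The proof of Theorem 2 requires two lemmas. Fix $f\in\mathcal E^2$ and $u=Pf$. We call a line *regular* if it lies in $\Omega$ and $\nabla_au\ne0$ there. Define

$$J=\{u(\ell):\ell\in\Omega,\ Q(u)(\ell)\ne0\}.$$

This is an open subset of $\mathbb R$ contained in $\Lambda_f$. By (3), if $F(u)$ is consistent then $F''=0$ on $J$. We must describe the levels outside $J$.

**Lemma 1** *Let $t$ be an accumulation point of $\mathbb R\setminus J$, and let $\ell_0$ be a regular line with $u(\ell_0)=t$. Near $\ell_0$, the set $\mathcal L=\{u=t\}$ coincides with $T_S$ for a unique sphere $S$. On this part of $\mathcal L$,*

$$\nabla_pu=z\nabla_au,\qquad h:=a\cdot p+\omega^2z=c\cdot(p,1), \tag{6}$$

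*where $c$ is the center of $S$ and $y=(a+zp,z)$ is the point of contact.*

**Proof.** The $C^1$ function $Q(u)$ vanishes on a sequence of levels tending to $t$, so it vanishes on $\mathcal L$ together with its gradient. Put $z=\nabla_pu\cdot\nabla_au/|\nabla_au|^2$. Then $\nabla_pu-z\nabla_au$ vanishes on $\mathcal L$ together with its first derivatives. Hence (2) and $\Box u=0$ give $\nabla_ah\wedge\nabla_au=0$ on $\mathcal L$. Thus $h$ is constant along the arcs $\mathcal L_p$ obtained by fixing $p$, and $h=b(p)$ on $\mathcal L$ with $b\in C^1$.

The fields $D_j=\partial_{p_j}-z\partial_{a_j}$ are tangent to $\mathcal L$, and $D_1D_2u=D_2D_1u=0$ there. Subtracting gives $Dz\wedge\nabla_au=0$. Applying $D$ to $h=b(p)$ gives $\omega^2Dz=\nabla b-a-zp$. Define

$$c(p)=(\nabla b,\ b-p\cdot\nabla b),\qquad n=(\nabla_au,\ -p\cdot\nabla_au).$$

Both $y-c$ and $n$ are orthogonal to $(p,1)$, and we have just shown that their horizontal parts are parallel. So $y-c$ is parallel to $n$.

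Along $\mathcal L_p$ we have $n\cdot dy=\nabla_au\cdot da=0$, and $y$ is injective. Therefore $y$ traces an arc of a circle with center $c(p)$ and radius $r(p)>0$, in a plane orthogonal to $(p,1)$. Three points of this arc can be chosen to be $C^1$ in $p$, so $c$ and $r$ are $C^1$.

Since $D_jy=(D_jz)(p,1)$, applying $D_j$ to $|y-c|^2=r^2$ gives

$$(y-c)\cdot\partial_jc=-r\,\partial_jr.$$

Differentiating $c\cdot(p,1)=b$ gives $\partial_jc\cdot(p,1)=0$. Thus $\partial_jc$ is parallel to the plane of the circle and has constant scalar product with the radii along an arc. It follows that $\partial_jc=0$ and $\partial_jr=0$.

Hence $\mathcal L\subset T_S$ for a fixed sphere $S$, and the two hypersurfaces coincide locally. The sphere is unique because distinct spheres have at most two common tangents in almost every direction. □

Let $\mathcal S_t$ be the family of spheres obtained at level $t$. It is countable, since the sphere is locally constant on the manifold of regular lines of that level. Let $C_S(p)=\{a:(a,p)\in T_S\}$, which is an ellipse. The next lemma continues the local spheres through the singular set $\Gamma$.

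**Lemma 2** *There is a set $J_0$ of full measure in $\mathbb R\setminus J$, not containing $0$, with the following properties.*

1. *If $t\in J_0$ and $S\in\mathcal S_t$, then $u=t$ on every line of $T_S$ with slope in $G$.*
2. *Any two spheres in $\bigcup_{t\in J_0}\mathcal S_t$ are nested: $|c-c'|\le|r-r'|$.*
3. *If $t\in J_0$ is interior to $\Lambda_f$, then $\mathcal S_t\neq\emptyset$.*

**Proof.** (I) *Choice of the levels.* Write $\chi_t=\chi_{\{u>t\}}$. For a test function $\zeta$, put $\kappa(t)=\int(u-t)_+\,\Box^*\zeta$. By Theorem 1(3),

$$\int g(t)\kappa(t)\,dt=\int g(u)\,Q(u)\,\zeta\qquad\text{for all }g\in C_c(\mathbb R).$$

So the measure $\kappa\,dt$ is carried by $J$. The function $\kappa$ is Lipschitz, and therefore $\kappa'(t)=-\int\chi_t\,\Box^*\zeta$ vanishes for almost every $t\notin J$. Using a countable dense family of test functions, we find that $\chi_t$ is consistent for almost every $t\notin J$.

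By Theorem 1(1) and the coarea formula, for almost every $t$ we have $\mathcal H^3(\Gamma\cap\{u=t\})=0$, and $\nabla\chi_t$ is the locally finite measure

$$\nabla\chi_t=\frac{\nabla u}{|\nabla u|}\,\mathcal H^3\quad\text{on }\{\ell\in\Omega:u=t,\ \nabla u\ne0\}. \tag{7}$$

Let $L_p=\{a:u(a,p)=t\}$. A *triod* is a union of three arcs that are disjoint except for a common endpoint. By Moore's theorem [18], a disjoint family of triods in the plane is countable. Together with Sard's theorem, this shows that for each $p\in G$ and almost every $t$, the set $L_p$ contains no triod and all its points outside $\Gamma$ are regular. The exceptional pairs $(p,t)$ form a projection of a Borel set, hence a Lebesgue measurable set. By Fubini's theorem, the same holds for almost every $t$ and then almost every $p$.

Let $J_0$ consist of the nonzero accumulation points of $\mathbb R\setminus J$ with all these properties, and fix $t\in J_0$. By slicing, for almost every $p$ the compact set $L_p$ has finite length and $\mathcal H^1$-almost all its points are regular.

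If $t$ is interior to $\Lambda_f$, then $L_p$ separates the plane for a set of slopes of positive measure. It then has positive length, which proves (3).

(II) *Each regular arc extends to a full ellipse.* Insert (7) into the last expression in (2), and use (6). The outer derivative acts only on $a$, so we may disintegrate in $p$. For almost every $p$, the measure

$$h\,\frac{\nabla_au}{|\nabla_au|}\,\mathcal H^1\quad\text{on }L_p$$

is curl-free in $\mathbb R^2$. It is therefore the gradient of a function $\Psi$. This function is constant on each component of $\mathbb R^2\setminus L_p$, and it jumps by $h$ when one crosses a regular arc towards $\{u>t\}$. Discarding a further null set of slopes, we may assume that distinct centers of spheres in $\mathcal S_t$ give distinct values of $c\cdot(p,1)$.

We use two facts of plane topology. A continuum of finite length without triods is a point, an arc or a Jordan curve [2, Sec. 2]. If a compact set separates two points, then so does one of its components [20, Ch. V].

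Let $\gamma$ be a component of $L_p$ containing a regular point. The endpoints of a short transversal at that point have $u>t$ and $u<t$, respectively. They are separated by a component of $L_p$, which must be $\gamma$. So $\gamma$ is a Jordan curve.

Take such transversals at two regular points of $\gamma$. Their inner endpoints are not separated by $\gamma$. They are not separated by any other component either, because $\gamma$ and the transversals connect them. Hence they lie in the same component of $\mathbb R^2\setminus L_p$, and the same holds for the outer endpoints. The two jumps of $\Psi$ are therefore equal.

By (6), all regular points of $\gamma$ give spheres with the same center $c$. The distance from $c$ to the line $(a,p)$ is Lipschitz in $a$, and it is locally constant on an open subset of $\gamma$ of full length. It is thus constant on $\gamma$, so $\gamma=C_S(p)$ for a single $S\in\mathcal S_t$.

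(III) *Propagation to all directions.* Fix $S\in\mathcal S_t$. Let $V\subset T_S$ be the nonempty open set of regular lines of level $t$ whose sphere is $S$, and let $V'=T_S\cap\{u=t\}$. By (I), almost every line of $V'$ is regular. Also $T_S\cap T_{S'}$ is null in $T_S$ for $S'\ne S$. So $V'\setminus V$ is null in $T_S$.

The function $\chi_t/\omega$ is annihilated by $\partial_{a_1}\partial_{p_2}-\partial_{a_2}\partial_{p_1}$. This operator has constant coefficients and real principal type, so the wave front set of a solution is invariant along bicharacteristic lines [12, Sec. 8.3]. At a line of $V$, the wave front set contains the conormal $(\nabla_au,z\nabla_au)$. The corresponding bicharacteristic is

$$s\mapsto(a-sz\nu,\ p+s\nu),\qquad 0\neq\nu\perp\nabla_au.$$

These are all the non-horizontal tangents to $S$ at the same point of contact. They lie in the singular support of $\chi_t$. By continuity of $u$, those with slope in $G$ belong to $V'$.

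Identify the oriented tangent $c+rn+\mathbb R\Theta$ with the orthonormal pair $(\Theta,n)$, and so with an element of $SO(3)$. By (II), $V$ is invariant up to null sets under rotation of $n$ about $\Theta$. By the last paragraph, it is invariant up to null sets under rotation of $\Theta$ about $n$. These are right translations by two subgroups that generate $SO(3)$. Hence $V$ has full measure, and (1) follows by continuity.

(IV) *Nesting.* If $|c-c'|>|r-r'|$, the ellipses $C_S(p)$ and $C_{S'}(p)$ cross for an open set of slopes. By (1) the two levels are equal. Then $L_p$ contains a triod for almost all these slopes, a contradiction. □

**Proof of Theorem 2.** Lemma 2 shows that

$$\text{almost every }t\in\Lambda_f\setminus J\text{ is a spherical level.} \tag{8}$$

Since $F''=0$ on $J$, part (1) follows. Since $J$ is open, part (2) will follow from

$$J=\emptyset\ \Longrightarrow\ f\text{ is spherically layered.} \tag{9}$$

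Assume $J=\emptyset$ and $f\neq0$. Let $R$ be the set of radii of the spheres in Lemma 2. It is bounded, because $f$ has compact support and the levels are nonzero. The center is a 1-Lipschitz function of $r\in R$. Extend it to $\overline R$ by continuity, linearly across the gaps, and by constants at both ends.

For $p\in G$, the resulting ellipses $C_r(p)$, $r>0$, are nested and cover the plane except for at most one point. For $r\in\overline R$, continuity shows that $u(\cdot,p)$ takes a constant value $H(r)$ on $C_r(p)$, independent of $p$.

Let $(r_1,r_2)$ be a component of $(0,\infty)\setminus\overline R$, allowing $r_1=0$ and $r_2=\infty$. The open region between the corresponding ellipses is connected. If $u(\cdot,p)$ were not constant there, the region would contain a regular point, by Theorem 1(2). It would then contain a regular point with level in $J_0$. Such a point lies on some $C_r(p)$ with $r\in R$, which is impossible.

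So $H$ extends by constants across the gaps to a bounded continuous function that vanishes for large $r$, and $u=H\circ\rho$ almost everywhere.

A line in the $a$-plane that enters the interior of $C_r(p)$ crosses the larger ellipses in order. Integrating over parallel lines gives

$$r\operatorname{Var}_{[r,\infty)}H\le C\|\nabla_au(\cdot,p)\|_1.$$

Thus $\int r^2|dH|<\infty$. By (5) and the injectivity of $P$, $f$ has the form (4).

For the converse, replace $H$ by $F\circ H$ in (4) and use (5). □

### 3.3 Failure in dimension two

**Theorem 3** *There is a nonzero $f\in C_c^\infty(\mathbb R^2)$ with no circular layer such that, for every smooth $F$ with $F(0)=0$, the function $F(Pf)$ is the X-ray transform of a function in $C_c^\infty(\mathbb R^2)$.*

**Proof.** The construction adapts Boole's change of variables; see [9]. Parametrize lines by $x_1\cos\theta+x_2\sin\theta=s$. Put

$$\beta=\tfrac12\cos\theta,\qquad\lambda(\theta,s)=\frac{s^2-1}{s+\beta}.$$

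Let $H\in C_c^\infty(\mathbb R)$ be even. Then $u=H(\lambda)$ is smooth, compactly supported and invariant under $(\theta,s)\mapsto(\theta+\pi,-s)$.

On each side of $s=-\beta$, the function $\lambda$ increases from $-\infty$ to $\infty$. The inverse branches are

$$s_\pm=\lambda/2\pm\sqrt{1+\lambda^2/4+\lambda\beta}. \tag{10}$$

Therefore

$$\int s^ku\,ds=\frac1{k+1}\int H(\lambda)\,\partial_\lambda\big(s_+^{k+1}+s_-^{k+1}\big)\,d\lambda.$$

Since $s_++s_-=\lambda$ and $s_+s_-=-1-\lambda\beta$, this is a polynomial in $\cos\theta$ of degree at most $\lfloor(k+1)/2\rfloor\le k$. By symmetry it has the parity of $k$. It is thus a homogeneous polynomial of degree $k$ in $(\cos\theta,\sin\theta)$. These conditions characterize the range of $P$ on $C_c^\infty(\mathbb R^2)$ [11, Ch. I]. So $u=Pf$, and the same argument applies to $F\circ H$.

Choose $H$ strictly decreasing on $[0,1]$ and zero beyond. Each level in $(0,H(0))$ consists of curves (10) with $\lambda\ne0$. These are analytic in $\theta$, and none has the form $r+c_1\cos\theta+c_2\sin\theta$. So none of these levels is circular. □

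## 4 Near-Optimal Inversion of Noisy Data

We now observe

$$Y=\phi(Pf)+\varepsilon W,$$

where $W$ is white noise on $L^2(\mathcal T)$ and both $f$ and $\phi$ are unknown.

We use the class of [10], with an explicit bound on the number of patches. Let $\mathcal E^2(A)$ consist of those $f\in\mathcal E^2$ for which:

- $B$ and the supports of $f_0,f_1$ lie in $[0,1]^3$, and $\|f_0\|_{C^2},\|f_1\|_{C^2}\le1$;
- $\Sigma$ is contained in at most $A$ graphs, over coordinate unit squares, of functions with $C^2$ norm at most $A$.

In particular, $|Pf|<4$.

Let $\Phi(M)$ consist of the functions that are holomorphic in the strip $|\operatorname{Im}t|<1/M$, real on $\mathbb R$, and satisfy

$$\phi(0)=0,\qquad\phi'(0)=1,\qquad|\phi'|\le M,\qquad\operatorname{Re}\phi'\ge1/M.$$

For $M$ large in terms of $\alpha_\pm$, this class contains all normalized responses (1). Indeed, $\phi'=\int\alpha e^{-\alpha t}dw/\int e^{-\alpha t}dw$, and both integrands have argument in $[-\pi/8,\pi/8]$ when $|\operatorname{Im}t|\le\pi/(8\alpha_+)$.

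Because of the layered objects, we measure the risk locally. For $f^0\in\mathcal E^2(A)$, let

$$\mathcal U_\varepsilon(f^0)=\{f\in\mathcal E^2(A):\|Pf-Pf^0\|_\infty\le\varepsilon^{1/3}\}.$$

**Theorem 4** *There is an estimator $\tilde f$, depending only on $Y,\varepsilon,A,M$, with the following property. If $f^0\in\mathcal E^2(A)$ is nonzero and has no spherical layer, then*

$$\sup_{\phi\in\Phi(M)}\ \sup_{f\in\mathcal U_\varepsilon(f^0)}E\|\tilde f-f\|_2^2\le C\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/6}\qquad\text{as }\varepsilon\to0.$$

*If $f^0$ is only assumed not to be spherically layered, the same supremum is at most $C\varepsilon^{\alpha}$ for some $\alpha>0$. The constants depend on $f^0,A,M$.*

The proof requires a stability estimate for the response and a covering of the edge surfaces.

### 4.1 Stability of the response

For $\phi,\tilde\phi\in\Phi(M)$, put $\psi=\tilde\phi^{-1}\circ\phi-\mathrm{id}$. In the strip we have $|\tilde\phi(t)-\tilde\phi(t')|\ge|t-t'|/M$, so $\tilde\phi^{-1}$ is holomorphic on $|\operatorname{Im}t|<M^{-2}$. Hence $\psi$ is holomorphic on $|\operatorname{Im}t|<M^{-3}$, with $|\psi'|\le M^2+1$ and $\psi(0)=\psi'(0)=0$.

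**Lemma 3** *Under either hypothesis of Theorem 4, there are an interval $\Lambda$ containing $\Lambda_{f^0}$ in its interior, and constants $C$ and $q\ge2$, such that*

$$\|\psi'\|_{L^\infty(\Lambda)}^q\le C\,\|\psi(Pf^0)-Pg\|_{L^2(\mathcal T)}$$

*for all such $\psi$ and all compactly supported $g\in L^2$. Under the first hypothesis, one can take $q=2$.*

**Proof.** Let $u=Pf^0$ and $d=\|\psi(u)-Pg\|_2$. Let $\Lambda$ be the closed $\tau$-neighborhood of $\Lambda_{f^0}$, with $0<\tau<1$, and put $X=\|\psi''\|_{C^2(\Lambda)}$. This quantity is uniformly bounded, and $\|\psi'\|_{L^\infty(\Lambda)}\le CX$.

Given $t_0\in J$, choose a line of $\Omega$ at level $t_0$ where $Q(u)\ne0$. Choose $\zeta\in C_c^\infty(\Omega)$, nonzero at that line, with $\zeta Q(u)\ge0$. By (3) and the consistency of $Pg$,

$$\int\zeta\,Q(u)\,\psi''(u)^2=\int\big(\psi(u)-Pg\big)\,\Box^*\big(\zeta\psi''(u)\big)\le CdX.$$

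By the coarea formula, the left side controls the integral of $|\psi''|^2$ near $t_0$. So for each compact $J'\subset J$,

$$N^2\le CdX,\qquad N:=\|\psi''\|_{L^2(J')}. \tag{11}$$

It suffices to prove $X\le CN^\gamma$ for some $\gamma\in(0,1)$, with $\gamma=2/3$ under the first hypothesis. Indeed, (11) then gives $X^{2/\gamma-1}\le Cd$.

Under the second hypothesis, (9) lets us take $J'$ to be an interval. Since $\psi'''$ is bounded, $|\psi''|\le CN^{2/3}$ on $J'$. The two-constants theorem and Cauchy's estimates give the claim for some $\gamma>0$.

Under the first hypothesis, (8) lets us choose $J'$ with $|\Lambda_{f^0}\setminus J'|\le\tau$. Then $|\psi''|\le\tau^{-1/2}N$ on $\Lambda$ outside a set of measure $4\tau$. We use three classical facts about polynomials of degree $n$ [4,6]:

- By Bernstein's theorem, $\psi''$ is within $Ce^{-\sigma_0n}$ of such a polynomial in $C^2[-5,5]$, where $\sigma_0=\sigma_0(M)>0$.
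- By the Remez inequality, removing a set of measure $4\tau$ from $\Lambda$ reduces its supremum norm by a factor of at most $e^{\sigma n}$, where $\sigma\to0$ as $\tau\to0$.
- By Markov's inequality, its $C^2(\Lambda)$ norm is at most $Cn^4$ times its supremum norm.

Together these give $X\le Cn^4e^{\sigma n}(N+e^{-\sigma_0n})$ for all $n\ge1$. Fix $\tau$ so that $\sigma<\sigma_0/3$. If $N>0$, take the least $n\geq1$ with $e^{-\sigma_0n}\le N$, which yields $X\le CN^{2/3}$. If $N=0$, let $n\to\infty$. □

### 4.2 Recovery by tests between convex sets

Polar coordinates give

$$\|Pg\|_{L^2(\mathcal T)}^2=2\iint\frac{g(x)g(y)}{|x-y|^2}\,dx\,dy. \tag{12}$$

**Lemma 4** *Let $\eta=m^{-2}$, with $m\ge2$ an integer. The sets $B$ allowed in $\mathcal E^2(A)$ can be divided into at most $e^{C/\eta}$ classes such that, within each class,*

$$\|P\chi_{B\triangle B'}\|_2^2\le C\eta^2\log\eta^{-1}.$$

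**Proof.** A ball of $C^2([0,1]^d)$ has an $s$-net in the uniform norm of logarithmic cardinality at most $Cs^{-d/2}$ [16]. Use such a net, with $d=2$ and $s=\eta$, to approximate the graphs. There are at most $e^{C/\eta}$ choices, and we fix one.

Divide the unit cube into cubes of side $1/m$. At most $Cm^2$ of them meet the vertical $\eta$-neighborhoods of the chosen graphs. In each of these cubes, the neighborhoods lie in at most $A$ flat slabs of width $C\eta$. Removing the slabs leaves at most $2^A$ convex pieces. The remaining cubes form at most $Cm^2$ vertical stacks.

The function $\chi_B$ is constant on each piece and each stack. We classify $B$ by these values, which gives at most $e^{C/\eta}$ classes in all.

Within a class, $D=B\triangle B'$ lies within $C\eta$ of the graphs. So $|D|\le C\eta$, and $D$ meets each ball of radius $s$ in volume at most $C\min(s^3,\eta s^2)$. Summing over dyadic radii gives

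$$\sup_x\int_D|x-y|^{-2}\,dy\le C\eta\log\eta^{-1}. \tag{13}$$

Now apply (12). □

**Proof of Theorem 4.** Put $\delta=\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/6}$, and choose

$$\eta=m^{-2}\simeq\varepsilon^{2/3}(\log\varepsilon^{-1})^{-1/3}. \tag{14}$$

Then $\eta(\log\eta^{-1})^{1/2}\simeq\varepsilon\eta^{-1/2}\simeq\delta$.

(I) *The cells.* Partition the parameters $(\phi,f_0,f_1,B)$ into cells as follows. In each cell, $B$ stays in one class of Lemma 4, $\phi$ varies by at most $\delta$ on $[-4,4]$, and $f_0,f_1$ vary by at most $\sqrt\delta$ in the uniform norm. The logarithm of the number of cells is at most

$$C(\eta^{-1}+\delta^{-1}+\delta^{-3/4})\le C/\eta.$$

Let $K_i\subset L^2(\mathcal T)$ be the convex hull of the noiseless data of cell $i$. We claim that, for any member $(\phi,f)$ of the cell and any $v\in K_i$, there is $f^*\in\mathcal E^2(A)$ with

$$\|f^*-f\|_\infty\le2\sqrt\delta,\qquad\|v-\phi(Pf^*)\|_2\le C\delta. \tag{15}$$

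Write $v$ as a convex combination of data. In each term, replace the response and the set by those of the given member. This changes $v$ by at most $C\delta$ and produces $\sum\lambda_k\phi(Pf^k)$, where all $f^k$ have the same set $B$. Put $f^*=\sum\lambda_kf^k$. In the Taylor expansion of $\phi$ at $Pf^*$, the linear terms cancel, and the remainder is bounded by $C\max_k\|Pf^k-Pf^*\|_\infty^2\le C\delta$. All data are supported in a fixed set of finite measure, so (15) follows.

(II) *The estimator.* Let $[\cdot,\cdot]$ be the inner product of $L^2(\mathcal T)$. Whenever $d_{ij}=\operatorname{dist}(K_i,K_j)>0$, choose a unit vector $e_{ij}$ with

$$\inf_{K_i}[\cdot,e_{ij}]-\sup_{K_j}[\cdot,e_{ij}]=d_{ij}.$$

Otherwise put $e_{ij}=0$. Let $k$ minimize

$$s_i=\max_j\Big(\inf_{K_i}[\cdot,e_{ij}]-[Y,e_{ij}]\Big),$$

and let $(\tilde\phi,\tilde f)$ be a fixed member of cell $k$.

Put $Z=\max|[W,e_{ij}]|$, so that $EZ\le C\eta^{-1/2}$. If $i$ is the true cell, then $s_k\le s_i\le\varepsilon Z$. Hence $d_{ki}\le s_k+\varepsilon Z\le2\varepsilon Z$. By (15), there are $f^*$ and $\tilde f^*$, uniformly within $2\sqrt\delta$ of $f$ and $\tilde f$ respectively, such that

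$$\|\tilde\phi(P\tilde f^*)-\phi(Pf^*)\|_2\le\Delta:=2\varepsilon Z+C\delta.$$

Note that $\Delta\ge\delta$ and $E\Delta\le C\delta$. With $g=\tilde f^*-f^*$ and $\psi$ as in Section 4.1, we obtain

$$Pg=\psi(Pf^*)+v,\qquad\|v\|_2\le M\Delta. \tag{16}$$

(III) *The error in the response.* Put $X_1=\|\psi'\|_{L^\infty(\Lambda)}$. Since $\|Pf^*-Pf^0\|_\infty\le C\sqrt\delta$, the values of $Pf^*$ lie in $\Lambda$ almost everywhere when $\varepsilon$ is small. Lemma 3 and (16) give

$$X_1^q\le C(\Delta+X_1\sqrt\delta).$$

If $q=2$, then $X_1^2\le C\Delta$, so $EX_1^2\le C\delta$. In general $X_1$ is bounded, and Jensen's inequality gives $EX_1^2\le C\delta^{1/q}$.

(IV) *The error in the object.* Let $\mathcal F_2$ be the Fourier transform on $\Theta^\perp$, and put

$$|v|_{1/2}^2=\int_{S^2}\int_{\Theta^\perp}|\xi|\,|\mathcal F_2v|^2\,d\xi\,d\Theta.$$

The Fourier slice theorem gives $|Pg|_{1/2}^2=2\pi\|g\|_2^2$, and this remains true when both sides are restricted to $|\xi|\le R$. The inner integral is a constant multiple of $\iint|v(x)-v(y)|^2|x-y|^{-3}dx\,dy$. Consequently

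$$|\psi(Pf^*)|_{1/2}\le X_1|Pf^*|_{1/2}\le CX_1.$$

By (16),

$$\int_{|\xi|\le R}|\hat g|^2\le C(X_1^2+R\Delta^2).$$

The function $g$ is uniformly bounded in $L^\infty$ and in $BV$. So $\|g(\cdot+y)-g\|_2^2\le C|y|$, which implies $\int_{|\xi|>R}|\hat g|^2\le C/R$. Taking $R=1/\Delta$, we conclude that

$$\|\tilde f-f\|_2^2\le C(\|g\|_2^2+\delta)\le C(X_1^2+\Delta).$$

Taking expectations and using (III) proves both assertions. □

### 4.3 Sharpness of the exponent

The hypercube argument of [5,10] fits inside the neighborhoods $\mathcal U_\varepsilon$. Hence the exponent $2/3$ in Theorem 4 cannot be improved in general, even when the response is known.

**Theorem 5** *Let $B\Subset(0,1)^3$ be an ellipsoid other than a ball, and let $f^0=\lambda\chi_B$, with $\lambda>0$ small and $A$ large. For $\phi=\mathrm{id}$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal U_\varepsilon(f^0)}E\|\tilde f-f\|_2^2\ge c\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{-1/3}\qquad\text{as }\varepsilon\to0.$$

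**Proof.** Take $m$ as in (14). Place on $\partial B$ a family of $m^2$ disjoint smooth bumps of width $\simeq m^{-1}$ and height $\simeq m^{-2}$. Consider all objects obtained by adding a subset of these bumps to $B$.

A line meets the shell containing the bumps in length at most $C/m=o(\varepsilon^{1/3})$. So all these objects lie in $\mathcal U_\varepsilon(f^0)$. Each bump has volume $\simeq m^{-4}$. By (12) and (13), its X-ray transform has squared norm at most $Cm^{-6}\log m\le C\varepsilon^2$.

Thus any test between two neighboring objects has total error probability bounded below. Assouad's lemma [23, Sec. 2.7] bounds the risk below by $c\,m^2m^{-4}=c\eta$. □

We do not determine the optimal exponent for objects that have a spherical layer without being spherically layered.

## 5 Appendix: The Proof of Theorem 1

**Proof of (1) and (2).** The unit tangent bundle of $\Sigma$ is a compact $C^1$ manifold of dimension three. The set $\Gamma$ is the image of its non-horizontal part under a proper $C^1$ map, so it has locally finite $\mathcal H^3$ measure.

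On this bundle, consider the map $\varpi(x,v)=v\in S^2$ and the set $\mathcal Z=\{\mathrm{II}_x(v,v)=0\}$, where $\mathrm{II}$ is the second fundamental form. If $\mathrm{II}_x\ne0$, at most four points of $\mathcal Z$ lie over $x$. If $\mathrm{II}_x=0$, then $d\varpi$ has rank one. So the Jacobian of $\varpi$ vanishes almost everywhere on $\mathcal Z$.

By the coarea formula, for almost every $v$ the fiber $\varpi^{-1}(v)$ has finite length and meets $\mathcal Z$ in length zero. Let $G$ be a Borel set of such slopes, of full measure. For $p\in G$, the slice of $\Gamma$ has finite length, hence zero area.

If a line of direction $v$ meets $\Sigma$ at a non-isolated point $x$ of the intersection, then $(x,v)\in\mathcal Z$ by Taylor's formula. So each line with slope in $G$ meets $\Sigma$ in length zero. By dominated convergence, $u$ is continuous at that line.

Let $\mu$ be the sum of surface measure on $\Sigma$ and Lebesgue measure on a large ball. The horizontal gradient of $f$ is a measure $\vartheta\mu$, where $\vartheta$ is bounded. On $\Sigma$, $\vartheta$ is a multiple of the horizontal part of the normal.

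Put $U=u/\omega$. At fixed $p$, the derivatives $\nabla_aU$ and $\nabla_pU$ are the images of $\vartheta\mu$ and $x_3\vartheta\mu$ under the projection $x\mapsto(x_1,x_2)-x_3p$. For $p\in G$, this projection is a local diffeomorphism on $\Sigma$ outside a set of zero area. So the image of $\mu$ is absolutely continuous, which proves both Sobolev assertions. □

**Proof of (3).** Let $f_s$ be the convolution of $f$ with a radial mollifier of scale $s$, and put $U_s=Pf_s/\omega$. Translations of $f$ act on $(a,p)$ by volume-preserving affine maps. Hence $U_s\to U$ boundedly almost everywhere, in $W^{1,1}_{\rm loc}$, and in $C^1$ on compact subsets of $\Omega$. Moreover,

$$Q(\omega U)=\omega^2Q(U)+U\,\nabla_aU\wedge p.$$

So it suffices to show that $Q(U_s)\to Q(U)$ in $L^1_{\rm loc}$. We can then pass to the limit in (3).

Write $\nabla'$ for the horizontal gradient. Symmetrizing the double integral for $Q(U_s)$ gives

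$$Q(U_s)=\frac12\iint(z'-z)\,\nabla'f_s(a+zp,z)\wedge\nabla'f_s(a+z'p,z')\,dz\,dz'.$$

The change of variables from $(a,p,z,z')$ to the two points $x,y$ has Jacobian $|z-z'|^2$. Let $\ell_{xy}$ be the line through these points. For $0\le\zeta\in C_c(\mathbb R^4)$, the kernel $K(x,y)=\zeta(\ell_{xy})/|x_3-y_3|$, extended by zero on $x_3=y_3$, is continuous off the diagonal and bounded by $C/|x-y|$.

Since $1/|x|$ is superharmonic [17, Ch. 9], the mollification $K_s$ of $K$ in both variables obeys the same bound. Also $\iint|x-y|^{-1}d\mu\,d\mu<\infty$. By dominated convergence,

$$\int\zeta\,|Q(U_s)|\le\frac12\iint K_s\,|\vartheta(x)\wedge\vartheta(y)|\,d\mu\,d\mu\ \longrightarrow\ \int\zeta\,d\Xi. \tag{17}$$

Here $\Xi$ is the locally finite measure on $\mathbb R^4$ obtained as the image, under $(x,y)\mapsto\ell_{xy}$, of

$$\frac{|\vartheta(x)\wedge\vartheta(y)|}{2|x_3-y_3|}\,d\mu(x)\,d\mu(y).$$

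We claim that $\Xi(\Gamma)=0$. There are three kinds of pairs.

- *One point, say $y$, is distributed by Lebesgue measure.* By the first part of the proof, for $\mu\otimes dp$-almost every $(x,p)$ the line through $x$ with slope $p$ is not in $\Gamma$. Polar coordinates about $x$ show that these pairs contribute nothing.
- *Both points lie on $\Sigma$, and $\ell_{xy}$ is transversal at both.* The map $(x,y)\mapsto\ell_{xy}$ is then a local diffeomorphism, so the preimage of the null set $\Gamma$ is null.
- *Both points lie on $\Sigma$, and $\ell_{xy}$ is tangent at one of them, say $x$.* Then $y$ lies in the tangent plane at $x$. The points where this plane meets $\Sigma$ transversally have zero area. At the other points $y$ the two normals are parallel, so $\vartheta(x)\wedge\vartheta(y)=0$.

This proves the claim. By (17), on any compact set the mass of $|Q(U_s)|$ in a small neighborhood of $\Gamma$ is uniformly small as $s\to0$. Outside that neighborhood, $Q(U_s)\to Q(U)$ uniformly. Hence the convergence holds in $L^1_{\rm loc}$. □
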